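# A SHORT CONVERGENCE PROOF FOR BLOCK-ITERATIVE ALGORITHMS FOR THE CONSISTENT LINEAR FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Censor and Elfving [*SIAM J. Matrix Anal. Appl.*, 24 (2002), pp. 40–58] for block-iterative methods applied to consistent systems of linear inequalities or equations in $\mathbb{R}^n$. A single one-step inequality is used twice, first with a solution and then with a cluster point of the iterates. Under the original conditions on the weight matrices and the relaxation parameters, this shows that the iterates converge for every control sequence and that the limit satisfies all blocks used from some step onward. Feasibility of the limit for cyclic and approximately remotest block controls follows at once. Inequalities and equations are treated together, and the weight matrices need not be diagonal.

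**Key words.** block-iterative algorithms, linear feasibility problem, control sequence, Fejér monotonicity, component averaging

**AMS subject classifications.** 90C25, 65F10

## 1. Introduction.

In [5] Censor and Elfving introduced a block-iterative scheme for linear inequalities and equations which contains several methods of image reconstruction. Their main result [5, Theorem 4.1] concerns a consistent system of inequalities, symmetric positive definite weight matrices with nonnegative elements, and relaxation parameters limited by a spectral radius. It states that the iterates converge to a solution under a cyclic or an approximately remotest block control. The companion result [5, Theorem 4.2] deals with equations, and its proof is written out there for diagonal weights.

Our aim is to prove both theorems, in full, by one shorter argument. We show first that the iterates converge, without looking at the control, and only afterwards that the limit is feasible. In this order both tasks are easy, and nothing is needed beyond linear algebra, continuity, and the Bolzano–Weierstrass theorem. With the other hypotheses unchanged, the same argument covers every control that uses each block infinitely often. For equations it also allows negative elements in the weight matrices. Earlier work, and the ideas that we take from it, are discussed in section 2.

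## 2. The convergence argument: Motivation and review.

The proof in [5] passes through the following stages.

1. The distance from the iterates to any solution is nonincreasing (Fejér monotonicity).
2. The violations in the current block, and hence the distances to its half-spaces, tend to zero.
3. The steps $x^{k+1}-x^k$ tend to zero. This requires a uniform estimate over matrices that depend on the iterate.
4. For the cyclic control, adding the steps over a cycle shows that the distances to all half-spaces tend to zero.
5. A theorem of Gubin, Polyak, and Raik [11] gives convergence.
6. Equations are reduced to pairs of inequalities.

The passage through vanishing steps remains in use; see, e.g., the finite-dimensional proof of Censor, Nisenbaum, and Reich [7, Theorem 19] for a string-averaging method. Block iterations for equations were studied further by Jiang and Wang [12] and by Mirzapour, Cegielski, and Elfving [13]. The latter paper allows general positive definite weights, convex constraints, and almost cyclic controls, and obtains a linear rate for polyhedral constraints. Its proofs rest on the theory of regular sequences of operators of Cegielski, Reich, and Zalas [4].

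We keep the calculation of stage 1, which is that of [5, Proposition 5.2], and observe that it applies to any point satisfying the *current block*. Stages 2–5 are then replaced by one argument in a small ball around a cluster point, and stage 6 is not needed.

The idea behind that argument is old. Near a cluster point, a step on a constraint violated by that point brings the iterate closer to a solution by a definite amount, and this cannot go on. The idea underlies the results for general controls of Aharoni and Censor [1] (orthogonal projections), Flåm and Zowe [10] (projections onto separating hyperplanes), and Elsner, Koltracht, and Neumann [9] (finitely many continuous paracontractions). Censor, Reem, and Zaknoon [8] extended [1] to continuous cutters. These are the closest predecessors of Proposition 4.2 below.

The present iteration, however, has varying relaxation parameters, and its step can be a discontinuous function of the iterate (Remark 4.1). Theorems that admit such operators, e.g., Cegielski [3, Theorem 5.8.15], require auxiliary operators and regularity conditions to be set up and verified. What makes a direct proof short is that the *guaranteed decrease* in a step is a continuous function of the iterate even when the step is not.

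## 3. The algorithmic scheme and the convergence theorems.

Let $A$ be a real $m\times n$ matrix with nonzero rows $a^i$, and let $b\in\mathbb{R}^m$. We consider two problems:

$$\text{(I)}\quad Ax\le b,\qquad\qquad \text{(E)}\quad Ax=b. \tag{3.1}$$

Let $Q_i$ be the set defined by the $i$th row, a half-space in case (I) and a hyperplane in case (E), and let $Q:=\bigcap_{i=1}^m Q_i$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $d$ for the Euclidean distance, $\rho$ for the spectral radius, and $R$ for the range of a matrix.

The blocks $B_1,\dots,B_T$ are nonempty, possibly overlapping, index sets whose union is $\{1,\dots,m\}$. Let $A_t$ and $b^t$ consist of the rows of $A$ and $b$ indexed by $B_t$, and put

$$r_t(x):=A_tx-b^t. \tag{3.2}$$

A point *satisfies block $t$* if it lies in $Q_i$ for all $i\in B_t$.

In case (I), let $D_t(x)$ be the diagonal matrix whose $j$th diagonal element is $1$ if $(r_t(x))_j>0$ and $0$ otherwise. In case (E), let $D_t(x)$ be the identity. Given symmetric positive definite weight matrices $M_t$ of order $|B_t|$, put

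$$M_t(x):=D_t(x)M_tD_t(x). \tag{3.3}$$

Algorithms 4.1 and 4.2 of [5] are cases (I) and (E) of the following scheme.

**ALGORITHM 3.1** (block iterations; see [5]).

**Initialization:** Choose any $x^0\in\mathbb{R}^n$.

**Iterative Step:** With a block index $t(k)\in\{1,\dots,T\}$ and a relaxation parameter $\lambda_k$, set

$$x^{k+1}=x^k-\lambda_kA_{t(k)}^{\top}M_{t(k)}(x^k)\,r_{t(k)}(x^k). \tag{3.4}$$

The condition on the relaxation parameters is that, for some fixed $\epsilon\in(0,2)$ and all $k\ge0$,

$$\lambda_k\ge\epsilon\quad\text{and}\quad\lambda_k\rho_k\le2-\epsilon,\qquad\text{where }\ \rho_k:=\rho\big(A_{t(k)}^{\top}M_{t(k)}(x^k)A_{t(k)}\big). \tag{3.5}$$

This is [5, (4.12) and (4.15)], multiplied out so that it also makes sense when $\rho_k=0$. To describe the controls we use the continuous function

$$\Phi(x):=\max_{1\le i\le m}d(x,Q_i), \tag{3.6}$$

which vanishes exactly on $Q$.

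**DEFINITION 3.1.** (i) *The control $\{t(k)\}_{k\ge0}$ is* repetitive *if it takes each of the values $1,\dots,T$ infinitely often. An example is the* cyclic *control $t(k)=(k\bmod T)+1$.*

(ii) *It is an* approximately remotest block control *(see* [5, Definition 4.1]*) if there are indices $i(k)\in B_{t(k)}$ such that $d(x^k,Q_{i(k)})\to0$ implies $\Phi(x^k)\to0$.*

The next two theorems contain Theorems 4.1 and 4.2 of [5], respectively.

**THEOREM 3.1** (linear inequalities). *Let $Ax\le b$ be consistent, let the matrices $M_t$ be symmetric positive definite with nonnegative elements, and let* (3.5) *hold. Then the iterates of Algorithm* 3.1 *in case* (I) *converge, whatever the control. For a repetitive control, in particular the cyclic one, and for an approximately remotest block control, the limit solves $Ax\le b$.*

**THEOREM 3.2** (linear equations). *Let $Ax=b$ be consistent, let the matrices $M_t$ be symmetric positive definite, and let* (3.5) *hold. Then the iterates of Algorithm* 3.1 *in case* (E) *converge, whatever the control. For a repetitive control, in particular the cyclic one, and for an approximately remotest block control, the limit solves $Ax=b$. For these controls and $x^0\in R(A^{\top})$, it is the solution of minimal Euclidean norm.*

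## 4. Proofs of the convergence theorems.

Throughout this section the hypotheses of Theorem 3.1 or Theorem 3.2 are in force. We measure the violation of block $t$ by

$$f_t(x):=\langle M_t(x)r_t(x),r_t(x)\rangle=\|M_t^{1/2}D_t(x)r_t(x)\|^2. \tag{4.1}$$

The vector $D_t(x)r_t(x)$ is the componentwise positive part $r_t(x)_+$ in case (I), and it is $r_t(x)$ in case (E). Hence $f_t$ is continuous and nonnegative, and $f_t(x)=0$ if and only if $x$ satisfies block $t$.

**PROPOSITION 4.1.** *If $y$ satisfies block $t(k)$, then*

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\epsilon^2f_{t(k)}(x^k). \tag{4.2}$$

*Proof.* Write $t=t(k)$, $N=M_t(x^k)$, $r=r_t(x^k)$, and $v=Nr$, so that $x^{k+1}=x^k-\lambda_kA_t^{\top}v$. We have $\langle v,r_t(y)\rangle\le0$. Indeed, $r_t(y)=0$ in case (E), while $r_t(y)\le0$ and $v=D_t(x^k)M_tr_+\ge0$ in case (I). Therefore

$$\langle A_t^{\top}v,x^k-y\rangle=\langle v,r-r_t(y)\rangle\ge\langle v,r\rangle=f_t(x^k).$$

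Since $N$ is symmetric positive semidefinite,

$$\|A_t^{\top}v\|^2\le\|A_t^{\top}N^{1/2}\|^2\,\|N^{1/2}r\|^2=\rho_kf_t(x^k).$$

Expanding the square gives $\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\lambda_k(2-\lambda_k\rho_k)f_t(x^k)$, and (3.5) yields (4.2). ∎

**PROPOSITION 4.2.** *For every control, $\{x^k\}_{k\ge0}$ converges to a point $z$ that satisfies block $t(k)$ for all sufficiently large $k$.*

*Proof.* Fix $y\in Q$. By (4.2), $\|x^k-y\|$ is nonincreasing. So the iterates have a cluster point $z$, and

$$\|x^k-y\|\ge\|z-y\|\quad\text{for all }k\ge0. \tag{4.3}$$

If $z$ does not satisfy block $t$, then the strict inequality

$$\|x-y\|^2-\epsilon^2f_t(x)<\|z-y\|^2 \tag{4.4}$$

holds at $x=z$. By continuity there is an open ball $U$, centered at $z$, on which (4.4) holds for each of the finitely many such $t$.

Suppose that $x^k\in U$. Then $z$ satisfies block $t(k)$, since otherwise (4.2) and (4.4) would give $\|x^{k+1}-y\|<\|z-y\|$, contrary to (4.3). We may therefore apply (4.2) with $z$ in place of $y$, which gives

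$$\|x^{k+1}-z\|\le\|x^k-z\|.$$

In particular, $x^{k+1}\in U$.

Since $z$ is a cluster point, some iterate lies in $U$. From that iterate onward, $z$ satisfies block $t(k)$ and $\|x^k-z\|$ is nonincreasing. A subsequence of these distances tends to zero, so $x^k\to z$. ∎

*Proof of Theorems* 3.1 *and* 3.2. Let $z$ be the limit given by Proposition 4.2. For a repetitive control, $z$ satisfies every block, so $z\in Q$. For an approximately remotest block control, $z\in Q_{i(k)}$ for large $k$, so

$$d(x^k,Q_{i(k)})\le\|x^k-z\|\to0.$$

Thus $\Phi(z)=\lim_{k\to\infty}\Phi(x^k)=0$, and again $z\in Q$.

Finally, in case (E), let $x^0\in R(A^{\top})$. By (3.4) all iterates, and hence $z$, lie in $R(A^{\top})$. Every solution has the form $z+w$ with $Aw=0$, and then $\|z+w\|^2=\|z\|^2+\|w\|^2$. So $z$ is the solution of minimal norm. ∎

*Remark* 4.1. The proof uses the continuity of $f_t$ only; the step (3.4) need not be continuous. In case (I), take one block with

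$$A=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad b=0,\qquad M_1=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$

At $x=(1,s)$, the vector $A^{\top}M_1(x)r_1(x)$ equals $(2,0)$ for $s\le0$ and $(2+s,1+2s)$ for $s>0$. It jumps at $s=0$, whereas $f_1(x)=2+2s_++2s_+^2$ does not.

## 5. The inconsistent case.

For equations and a single block, a standard reduction removes the consistency assumption and recovers [5, Theorem 6.1]. Write $M=M_1$ and $\|u\|_M^2=\langle Mu,u\rangle$.

**THEOREM 5.1.** *In case* (E), *let $T=1$, let $M$ be symmetric positive definite, and let* (3.5) *hold. Then, for every $b$, the iterates of Algorithm* 3.1 *converge to a minimizer of $\|Ax-b\|_M$. If $x^0\in R(A^{\top})$, the limit is the minimizer of least Euclidean norm.*

*Proof.* Let $\hat b$ be the projection of $b$ onto $R(A)$ in the inner product defined by $M$. The minimizers are exactly the solutions of the consistent system $Ax=\hat b$. Since $A^{\top}M(b-\hat b)=0$, replacing $b$ by $\hat b$ changes neither (3.4) nor (3.5). Now apply Theorem 3.2. ∎

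## 6. Applications.

To apply the theorems to a particular method, one needs a bound on $\rho_k$. Suppose that the matrices $M_t$ are diagonal with positive diagonal elements, and that

$$\|A_t^{\top}w\|^2\le\langle M_t^{-1}w,w\rangle\quad\text{for all }w\text{ and all }t. \tag{6.1}$$

Then $\|A_t^{\top}M_t^{1/2}\|\le1$, and so $\rho_k=\|A_{t(k)}^{\top}M_{t(k)}^{1/2}D_{t(k)}(x^k)\|^2\le1$. Thus (3.5) holds whenever $\epsilon\le\lambda_k\le2-\epsilon$. The bounds in the two examples below are known from [5, section 7], where the first is credited to Lent.

*Example* 6.1. Block-iterative component averaging (BICAV), due to Censor, Gordon, and Gordon [6], gives row $i\in B_t$ the weight $1/\sum_js_j^t(a_j^i)^2$. Here $s_j^t$ counts the nonzero elements in column $j$ of $A_t$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{i\in B_t}a_j^iw_i\Big)^2\le s_j^t\sum_{i\in B_t}(a_j^i)^2w_i^2,$$

and summation over $j$ gives (6.1).

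*Example* 6.2. The simplified block version, introduced in [5], of the simultaneous algebraic reconstruction technique of Andersen and Kak [2] gives row $i$ the weight $1/\sum_j|a_j^i|$. It also multiplies the correction in (3.4) by $C=\operatorname{diag}(1/c_j)$, where $c_j=\sum_{i=1}^m|a_j^i|$ is assumed to be positive. The substitution $x=C^{1/2}u$ turns this method into Algorithm 3.1 for the matrix $AC^{1/2}$. Condition (6.1) for that matrix follows by summing over $j$ the inequality

$$\frac1{c_j}\Big(\sum_{i\in B_t}a_j^iw_i\Big)^2\le\sum_{i\in B_t}|a_j^i|\,w_i^2,$$

which is again a consequence of the Cauchy–Schwarz inequality.

Hence, for a consistent system of inequalities or of equations and for $0<\epsilon\le\lambda_k\le2-\epsilon$, both methods converge to a solution under every repetitive control.
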